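\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bU}{\overline{\mathcal U}}
\newcommand{\bZ}{\overline{\mathcal Z}}
\newcommand{\IC}{\mathrm{IC}}

\title{On a Direct Proof of the Existence of Optimal Policies\\
for a Class of Sequential Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
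Gupta, Y\"uksel, Ba\c{s}ar and Langbort proved that a finite-horizon sequential team on Polish spaces has a deterministic optimal policy if observations are neither shared nor recalled, the observation channels have continuous positive densities, and the cost is a sum of non-negative continuous terms that includes a coercive stage cost for each action. In this paper, we give a short, self-contained proof of their theorem. We first choose the static reduction so that coercivity is not lost. We then take a minimizing sequence and replace the strategies of one agent at a time by a single deterministic strategy, obtained from the Arzel\`a--Ascoli theorem. The proof needs no tightness estimate, no topology on measures or strategies, and no separate purification step. It also shows that the densities may vanish, and that lower semicontinuity of the densities and costs suffices.
\end{abstract}

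\section{Introduction}
In a team problem, several agents minimize one expected cost, and each of them acts on its own information. The team is static if no action influences an observation, and dynamic otherwise. When later agents do not know what earlier agents knew, the usual backward induction is unavailable, and it is not evident that the infimum of the cost is attained.

Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{GYBL} showed that it is attained in a wide class of dynamic teams, which contains the vector Witsenhausen counterexample and the Gaussian relay channel. Our purpose is to give a simpler proof of their main result, \cite[Theorem 5.8]{GYBL}. It is contained in Theorem \ref{thm:main} below, whose hypotheses are slightly weaker. Their theorems on static teams and on LQG teams follow from the same argument.

\subsection{Previous Work}
Witsenhausen \cite{W68} proved existence for his scalar counterexample, and Wu and Verd\'u \cite{WV} gave a second proof by optimal transport. The general theory rests on Witsenhausen's static reduction \cite{W88} and on compactness of sets of randomized strategies. Weak convergence of the induced joint laws is used in \cite{GYBL,YS}, and Saldi \cite{S} uses a weak* topology on the strategies themselves. Y\"uksel \cite{Y} exploits the independence of the observations after the reduction. His results allow costs that are only measurable in the state and the observations, a generality that we do not pursue. A survey is given in \cite{SY}. For parallel results on Bayesian games, see \cite{MW,EH}.

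The shortest earlier route to \cite[Theorem 5.8]{GYBL} that we know combines the approach of \cite{Y} with the tightness argument of \cite{GYBL}; this combination was used recently in \cite[Theorem 2.4]{ZB}. After the static reduction, one has to
\begin{enumerate}
\item[(a)] prove, by induction over the agents, that the laws induced by a minimizing sequence are tight;
\item[(b)] extract a limit by Prohorov's theorem;
\item[(c)] check that the limit is a product measure, and disintegrate its factors into randomized strategies;
\item[(d)] show that the expected cost is lower semicontinuous along the sequence;
\item[(e)] remove the randomization, one agent at a time, by Blackwell's theorem \cite{B}.
\end{enumerate}
We replace (a) by a pointwise inequality for the reduced cost. We replace (b)--(e) by one step, in which the agent-by-agent substitution of (e) is applied directly to the minimizing sequence. A limit of the strategies is never formed.

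Several ingredients are borrowed. Weighting a stage cost by the likelihood ratios up to that stage, and observing that the product is still coercive, come from \cite[Lemmas 5.4 and 5.6]{GYBL}, where they serve to prove (a). Equicontinuity of partially averaged costs and the Arzel\`a--Ascoli theorem are used in \cite[Section 3.1]{GYBL} to prove convergence of joint laws. Our Lemmas \ref{lem:lip} and \ref{lem:select} are versions of the classical Lipschitz approximation and measurable selection results for semicontinuous functions; see \cite[Section 7.5]{BS}. We prove what we use from these sources. The two points that we have not seen elsewhere are the use of the sum of the weighted stage costs as the cost of the reduced team, and the substitution along a minimizing sequence.

\subsection{Outline of the paper}
Section \ref{sec:problem} describes the model. Section \ref{sec:static} proves an existence theorem for static teams, from which the main theorem is deduced in Section \ref{sec:dynamic}. Section \ref{sec:lqg} treats LQG teams, and Section \ref{sec:conclusion} concludes.

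\subsection{Notation}
We write $[K]=\{1,\dots,K\}$. Subscripts $j,k$ index agents, and a superscript $n$ indexes a sequence. All spaces are non-empty and carry their Borel $\sigma$-algebras. We abbreviate ``lower semicontinuous'' to lsc. Finite sums and products of lsc functions with values in $[0,\infty)$ are lsc. A sequence \emph{escapes} from a space if it eventually stays outside each compact subset.

Besides the theorems of Tonelli and of monotone and bounded convergence, we use three textbook facts.
\begin{enumerate}
\item[(F1)] Every Polish space is homeomorphic to a Borel subset of a compact metric space, namely the Hilbert cube \cite[Theorem 4.14]{K}. For $\mathbb R^d$, adding one point at infinity is enough.
\item[(F2)] Every non-empty compact metric space is a continuous image of the Cantor set \cite[Theorem 4.18]{K}.
\item[(F3)] (Arzel\`a--Ascoli) A uniformly bounded sequence of real functions on a separable metric space, with a common Lipschitz constant, has a subsequence that converges uniformly on every compact set \cite[Theorem 11.28]{R}.
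\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
Agents $1,\dots,K$ act once each, in this order. Nature draws $\omega\in\Omega$ with law $\mu$. Agent $k$ observes $y_k\in\cY_k$ and chooses $u_k\in\cU_k$. All these spaces are Polish. The history before the $k$th action and the full trajectory are
\[
h_k=(\omega,y_1,u_1,\dots,y_{k-1},u_{k-1},y_k)\in\cH_k,
\qquad z=(h_K,u_K)\in\cZ .
\]
For every value of the preceding variables, the conditional law of $y_k$ is the probability measure
\begin{equation}\label{eq:channel}
\varphi_k(h_k)\,\nu_k(dy_k),
\end{equation}
where $\nu_k$ is a fixed probability measure on $\cY_k$ and $\varphi_k:\cH_k\to[0,\infty)$ is Borel.

\subsection{Information Structures and Strategies of the Agents}
Agent $k$ knows only $y_k$. A \emph{behavioral strategy} is a Borel stochastic kernel $\pi_k(du_k|y_k)$. A \emph{deterministic strategy} is a Borel map $\gamma_k:\cY_k\to\cU_k$, which we identify with the corresponding Dirac kernel. A \emph{profile} is a tuple $\pi=(\pi_1,\dots,\pi_K)$, and $(\beta,\pi_{-k})$ denotes $\pi$ with $\pi_k$ replaced by $\beta$.

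\subsection{Expected Cost Functional of the Team}
Given a Borel cost $c:\cZ\to[0,\infty)$, let
\[
J(\pi)=\mathbb E_\pi[c(z)]\in[0,\infty],\qquad J^*=\inf_\pi J(\pi),
\]
where the infimum is over all behavioral profiles. A profile is \emph{team-optimal} if its cost is $J^*$. We use the notion of coercivity from \cite[Definition 4.4]{GYBL}.

\begin{definition}[Class $\IC$]
A function $f:\cA\times\cB\to[0,\infty)$ is in $\IC(\cA,\cB)$ if, for every $M>0$ and every compact $A\subset\cA$, there is a compact $B\subset\cB$ such that $f\ge M$ on $A\times(\cB\setminus B)$.
\end{definition}

The alternative condition allowed in \cite{GYBL}, with neighborhoods of points in place of $A$, implies this one by a finite covering. A convergent sequence together with its limit is compact, so every $f\in\IC(\cA,\cB)$ satisfies
\begin{equation}\label{eq:ic}
f(a^n,b^n)\to\infty\quad\text{if $a^n$ converges in $\cA$ and $b^n$ escapes from $\cB$.}
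\end{equation}

\subsection{Solution Approach and the Proof Program}
\begin{enumerate}
\item Suppose that the observations are independent and the cost is bounded and Lipschitz. The conditional expected cost seen by one agent then has the same Lipschitz constant, whatever the other agents do. Along a subsequence of a minimizing sequence these functions converge, and the agent can commit to a best response to their limit. After $K$ such commitments, the sequence is constant.
\item Unbounded costs and non-compact action spaces are handled in the same argument, by compactifying the action spaces and approximating the cost from below. This requires that nothing be gained by letting an action escape, which is Condition \textbf{C} below.
\item We write the dynamic team as a static team that satisfies Condition \textbf{C}.
\end{enumerate}

\section{Existence of Optimal Solution in Static Teams}\label{sec:static}
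Let Team \textbf{ST} be the static team in which $\omega,y_1,\dots,y_K$ are independent and the cost is $G:\cZ\to[0,\infty)$. Its expected cost is
\begin{equation}\label{eq:static}
J(\pi)=\int G\,dQ_\pi,\qquad
Q_\pi(dz):=\mu(d\omega)\prod_{k=1}^K\nu_k(dy_k)\,\pi_k(du_k|y_k).
\end{equation}

By (F1), we regard $\cU_k$ as a Borel subspace of a compact metric space $\bU_k$. A sequence in $\cU_k$ that converges to a point of $\bU_k\setminus\cU_k$ escapes from $\cU_k$. Put $\bZ=\Omega\times\prod_k(\cY_k\times\bU_k)$, and give this and all other products the sum metric $d$. Let $r_k:\bU_k\to\cU_k$ be the Borel map that fixes each point of $\cU_k$ and sends all other points to one arbitrarily chosen action. Let $r:\bZ\to\cZ$ apply $r_k$ to the $k$th action for every $k$.

\begin{definition}[Condition \textbf{C}]
The cost $G$ satisfies Condition \textbf{C} if
\begin{equation}\label{eq:C}
G(r(z))\le\liminf_{n\to\infty}G(z^n)
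\quad\text{whenever } z^n\in\cZ \text{ and } z^n\to z\in\bZ .
\end{equation}
\end{definition}

For limits $z\in\cZ$, this says exactly that $G$ is lsc.

\subsection{Auxiliary Results}
\begin{lemma}\label{lem:lip}
If $G$ satisfies Condition \textbf{C}, there are $m$-Lipschitz functions $g_m:\bZ\to[0,m]$, $m\in\mathbb N$, non-decreasing in $m$, such that $g_m\le G$ on $\cZ$ and $G\circ r\le\sup_m g_m$ on $\bZ$.
\end{lemma}
\begin{proof}
Take
\[
g_m(z)=\min\Big\{m,\ \inf_{z'\in\cZ}\big[G(z')+m\,d(z,z')\big]\Big\}.
\]
Only the last assertion needs an argument. Suppose that $s=\sup_m g_m(z)$ is finite. For each $m>s$, there is $z^m\in\cZ$ with $G(z^m)+m\,d(z,z^m)\le s+1/m$. Then $z^m\to z$, and \eqref{eq:C} gives $G(r(z))\le s$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\cY$ be a metric space, $\cA$ a compact metric space, and $F_1\le F_2\le\cdots$ real Lipschitz functions on $\cY\times\cA$. There is a Borel map $\gamma:\cY\to\cA$ such that, for all $m$ and $y$,
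\[
F_m(y,\gamma(y))\le v(y):=\sup_{\ell}\,\min_{a\in\cA}F_\ell(y,a).
\]
\end{lemma}
\begin{proof}
By (F2), there is a continuous map $p$ from the Cantor set $C\subset[0,1]$ onto $\cA$. The sets $S_m(y)=\{s\in C:F_m(y,p(s))\le v(y)\}$ are non-empty, compact and decreasing in $m$. Let $\sigma(y)$ be the least point of their intersection. For $t\in[0,1]$, compactness shows that $\sigma(y)\le t$ if and only if every $S_m(y)$ meets $[0,t]$, that is,
\[
\min_{s\in C\cap[0,t]}F_m(y,p(s))\le v(y)\quad\text{for all }m .
\]
The left side is Lipschitz in $y$, and $v$ is lsc. Hence $\sigma$ is Borel, and we take $\gamma=p\circ\sigma$.
\end{proof}

\subsection{Existence of Optimal Strategies}
\begin{theorem}\label{thm:static}
If $G$ satisfies Condition \textbf{C}, then Team \textbf{ST} has a deterministic team-optimal profile.
\end{theorem}
\begin{proof}
Let $J^*$ be the optimal value with actions in the spaces $\cU_k$. For a profile $\pi$ with actions in the larger spaces $\bU_k$, put $J_m(\pi)=\int g_m\,dQ_\pi$, with $g_m$ from Lemma \ref{lem:lip}. Call a sequence $(\pi^n)$ of such profiles \emph{good} if
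\[
\limsup_{n\to\infty}J_m(\pi^n)\le J^*\quad\text{for every }m .
\]
A minimizing sequence for $J$ is good, because $g_m\le G$ on $\cZ$. Subsequences of good sequences are good.

\smallskip
\emph{Step 1: (Fixing one agent)} Let $(\pi^n)$ be good and let $k\in[K]$. We claim that there is a Borel map $\gamma_k:\cY_k\to\bU_k$ such that $(\gamma_k,\pi^n_{-k})$ is good along a subsequence.

Let $F^n_m(y_k,u_k)$ be the integral of $g_m$ over all the other coordinates, with respect to $\mu(d\omega)\prod_{j\ne k}\nu_j(dy_j)\pi^n_j(du_j|y_j)$. This probability measure does not depend on $(y_k,u_k)$. Therefore $F^n_m:\cY_k\times\bU_k\to[0,m]$ is $m$-Lipschitz and non-decreasing in $m$. For every strategy $\beta$ of Agent $k$,
\begin{equation}\label{eq:interim}
J_m(\beta,\pi^n_{-k})=\iint F^n_m(y,u)\,\beta(du|y)\,\nu_k(dy).
\end{equation}
By (F3) and a diagonal argument, we pass to a subsequence along which, for every $m$, the functions $F^n_m$ converge uniformly on compact sets to an $m$-Lipschitz function $F_m$. In particular, $\min_uF^n_m(y,u)\to\min_uF_m(y,u)$ for every $y$, since $\bU_k$ is compact. Let $\gamma_k$ be given by Lemma \ref{lem:select} for $F_1\le F_2\le\cdots$. Then, for every $m$,
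\begin{align*}
\lim_n J_m(\gamma_k,\pi^n_{-k})
&=\int F_m(y,\gamma_k(y))\,\nu_k(dy)
&&\text{(bounded convergence)}\\
&\le\sup_\ell\int\min_uF_\ell(y,u)\,\nu_k(dy)
&&\text{(Lemma \ref{lem:select}, monotone convergence)}\\
&=\sup_\ell\,\lim_n\int\min_uF^n_\ell(y,u)\,\nu_k(dy)
&&\text{(bounded convergence)}\\
&\le\sup_\ell\,\limsup_nJ_\ell(\pi^n)\le J^*
&&\text{(\eqref{eq:interim} with $\beta=\pi^n_k$).}
\end{align*}
This proves the claim.

\smallskip
\emph{Step 2: (Fixing all agents)} Start from a minimizing sequence and apply Step 1 for $k=1,\dots,K$ in turn. Strategies that have been fixed are not changed later, so we end with a good sequence whose terms all equal one deterministic profile $\gamma$. Thus $J_m(\gamma)\le J^*$ for every $m$. The Borel maps $\gamma^*_k=r_k\circ\gamma_k$ take values in $\cU_k$. By Lemma \ref{lem:lip} and monotone convergence,
\[
J(\gamma^*)=\int G\circ r\,dQ_\gamma\le\sup_mJ_m(\gamma)\le J^*. \qedhere
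\]
\end{proof}

\subsection{Static Teams with Dependent Observations}
The following consequence is not needed for the main theorem. We write $y=(y_1,\dots,y_K)$.

\begin{corollary}\label{cor:static}
Consider a static team in which $(\omega,y)$ has an lsc density $L$, with values in $[0,\infty)$, with respect to a product $\mu\otimes\nu_1\otimes\cdots\otimes\nu_K$ of probability measures. Suppose that $c:\cZ\to[0,\infty)$ is lsc, and that $c(z^n)\to\infty$ whenever $(\omega^n,y^n)$ converges and $u^n_k$ escapes from $\cU_k$ for some $k$. Then the team has a deterministic team-optimal profile.
\end{corollary}
\begin{proof}
The expected cost is \eqref{eq:static} with the lsc function $G=cL$. Let $z^n\to z\in\bZ\setminus\cZ$, with $z^n\in\cZ$. If $L(\omega,y)>0$ at the limit, then $G(z^n)\to\infty$. Otherwise $G(r(z))=0$. Hence Condition \textbf{C} holds, and Theorem \ref{thm:static} applies.
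\end{proof}

This contains Theorems 3.8, 3.11 and 4.7 of \cite{GYBL}, which concern conditionally independent or degraded observations. See Appendix \ref{app:density}.

\section{Dynamic Teams}\label{sec:dynamic}
We return to the model of Section \ref{sec:problem}, and define the likelihood ratios
\[
L_k(h_k)=\varphi_1(h_1)\cdots\varphi_k(h_k),\qquad k\in[K].
\]
The usual static reduction \cite{W88} is Team \textbf{ST} with cost $cL_K$. The following example shows why we choose a different cost.

\subsection*{Witsenhausen's Counterexample}
Let $y_1$ and $w$ be independent standard Gaussian variables, $y_2=u_1+w$, and $c=(u_1-y_1)^2+(u_2-u_1)^2$. With standard Gaussian $\nu_1$ and $\nu_2$, we have $L_1=1$ and $L_2=\exp(y_2u_1-u_1^2/2)$. As noted in \cite[Section 5]{GYBL}, $cL_2$ is not coercive: it tends to $0$ as $|u_1|\to\infty$ with the other variables fixed. However, $L_2$ integrates to one in $y_2$, so it can be dropped from the first term. This gives the cost
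\[
G=(u_1-y_1)^2+(u_2-u_1)^2\exp(y_2u_1-u_1^2/2),
\]
which has the same expectation as $cL_2$ under every $Q_\pi$. If $G$ and the observations stay bounded, the first term bounds $u_1$, and then the second term bounds $u_2$.

\subsection{Assumptions on Dynamic Team}
\begin{assumption}\label{ass:dyn}
The densities $\varphi_k$ in \eqref{eq:channel} are lsc, and
\[
c(z)=\sum_{k=1}^Kc_k(h_k,u_k)+\kappa(z),
\]
where $c_1,\dots,c_K,\kappa$ are lsc with values in $[0,\infty)$, and $c_k\in\IC(\cH_k,\cU_k)$ for every $k$.
\end{assumption}

\begin{remark}\label{rem:source}
Every team that satisfies \cite[Assumption 5.2]{GYBL} is of this form. That model has $N$ agents and $T$ time steps, without sharing or recall of observations. List the $K=NT$ pairs (agent, time) in order of time, breaking ties arbitrarily, and let $\omega$ consist of the initial state and the actuation noises. Each observation is a function of $\omega$, the actions at earlier times, and its own noise, which is independent of all preceding variables. Its conditional law is therefore \eqref{eq:channel}, with the continuous density supplied by \cite[Assumption 5.1]{GYBL}. The cost has the above form with continuous terms. The stage costs there may ignore some coordinates of $h_k$, which does not affect membership in $\IC$. The remaining hypotheses of \cite{GYBL}, including strict positivity of the densities, are not needed here.
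\end{remark}

\subsection{Auxiliary Results}
Under Assumption \ref{ass:dyn}, define the reduced cost
\begin{equation}\label{eq:G}
G(z)=\sum_{k=1}^Kc_k(h_k,u_k)\,L_k(h_k)+\kappa(z)\,L_K(h_K).
\end{equation}

\begin{lemma}\label{lem:reduction}
For every profile $\pi$, we have $\mathbb E_\pi[c]=\int G\,dQ_\pi$.
\end{lemma}
\begin{proof}
By \eqref{eq:channel}, the law of $(h_k,u_k)$ under $\pi$ is
\[
\mu(d\omega)\prod_{j\le k}\varphi_j(h_j)\,\nu_j(dy_j)\,\pi_j(du_j|y_j),
\]
which is $L_k$ times the corresponding marginal of $Q_\pi$. Hence $\mathbb E_\pi[c_k]=\int c_kL_k\,dQ_\pi$ and $\mathbb E_\pi[\kappa]=\int\kappa L_K\,dQ_\pi$. Add these identities.
\end{proof}

\begin{lemma}\label{lem:C}
The cost \eqref{eq:G} satisfies Condition \textbf{C}.
\end{lemma}
\begin{proof}
Let $z^n\in\cZ$ converge to $z\in\bZ$. Since $G$ is lsc, we may assume that $z\notin\cZ$. Let $k$ be the first index with $u_k\notin\cU_k$. Then $h^n_k\to h_k$ in $\cH_k$, the sequence $u^n_k$ escapes from $\cU_k$, and $r$ leaves $h_k$ unchanged.

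If $L_k(h_k)>0$, then $\liminf_nL_k(h^n_k)>0$, and \eqref{eq:ic} gives $G(z^n)\ge c_k(h^n_k,u^n_k)L_k(h^n_k)\to\infty$.

If $L_k(h_k)=0$, then $L_k,\dots,L_K$ all vanish at $r(z)$. By lower semicontinuity of the remaining terms,
\[
G(r(z))=\sum_{j<k}c_j(h_j,u_j)L_j(h_j)\le\liminf_nG(z^n). \qedhere
\]
\end{proof}

\subsection{Proof of Existence of Optimal Strategies}
\begin{theorem}\label{thm:main}
A team as in Section \ref{sec:problem} that satisfies Assumption \ref{ass:dyn} has a deterministic profile that is optimal among all behavioral profiles.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:reduction}, the team has the same profiles and the same expected costs as Team \textbf{ST} with cost \eqref{eq:G}. By Lemma \ref{lem:C}, Theorem \ref{thm:static} applies to that team.
\end{proof}

In view of Remark \ref{rem:source}, this proves \cite[Theorem 5.8]{GYBL}. It also covers the compact case, \cite[Corollary 5.9]{GYBL}: if $\cU_k$ is compact, the zero function is in $\IC(\cH_k,\cU_k)$, so we may take $c_k=0$ and $\kappa=c$.

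\section{LQG Teams and Examples}\label{sec:lqg}
The next statement contains \cite[Theorem 6.1]{GYBL}.

\begin{corollary}
Let all spaces be Euclidean, and let Agent $k$ observe only
\[
y_k=a_k(\omega,u_1,\dots,u_{k-1})+w_k,
\]
where $a_k$ is continuous, $w_k$ is Gaussian with positive definite covariance, and $\omega,w_1,\dots,w_K$ are independent. Let
\[
c(z)=\sum_{k=1}^K\big(u_k-p_k(h_k)\big)^{\mathsf T}R_k\big(u_k-p_k(h_k)\big)+\kappa(z),
\]
with $R_k$ positive definite, $p_k$ continuous, and $\kappa$ non-negative and continuous. Then the team has a deterministic team-optimal profile.
\end{corollary}
\begin{proof}
Let $\nu_k$ be the law of $w_k$ and $\eta_k$ its Lebesgue density. Then \eqref{eq:channel} holds with the continuous function $\varphi_k=\eta_k(y_k-a_k)/\eta_k(y_k)$. The $k$th term of the cost is in $\IC(\cH_k,\cU_k)$, because $p_k$ is bounded on compact sets. Apply Theorem \ref{thm:main}.
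\end{proof}

For example, take $K=2$, $y_1=w_1$, $y_2=u_1+w_2$ and $\lambda>0$. The cost $\lambda\|u_1-y_1\|^2+\|u_2-u_1\|^2$ gives the vector Witsenhausen counterexample. The cost $\lambda\|u_1\|^2+\|u_2-Hy_1\|^2$, for a matrix $H$, gives the multidimensional Gaussian test channel. The Gaussian relay channel has $y_1=\omega+w_1$, $y_k=u_{k-1}+w_k$ for $k\ge2$, and cost $\sum_{k<K}\lambda_k\|u_k\|^2+\|u_K-\omega\|^2$ with $\lambda_k>0$.

\section{Conclusion}\label{sec:conclusion}
We have proved the existence theorem of \cite{GYBL} without taking a limit of strategies or of measures. Weighting each stage cost by its own likelihood ratio removes the need for a tightness argument. The only subsequences extracted are those of the conditional expected costs, which are Lipschitz functions, and minimizing their limits yields deterministic strategies directly. The Lipschitz bound relies on the product form of $Q_\pi$, so the argument, like that of \cite{GYBL}, does not cover general teams with shared observations.

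\appendix
\section{The Static Models of \cite{GYBL}}\label{app:density}
We check the hypotheses of Corollary \ref{cor:static}. The costs in \cite{GYBL} are continuous and non-negative. The growth condition is vacuous for compact action spaces. Otherwise it follows, as in \eqref{eq:ic}, from \cite[Assumption 4.1]{GYBL}, which requires coercivity in each action, uniformly in the other actions and over compact sets of $(\omega,y)$.

For the density, let $V_1,\dots,V_K$ be conditionally independent given $V_0$, with conditional laws $\eta_j(v_0,v_j)\lambda_j(dv_j)$, where $\eta_j$ is bounded and continuous and $\lambda_j$ is $\sigma$-finite. The law of $V_j$ is $q_j\lambda_j$, where $q_j(v_j)=\mathbb E[\eta_j(V_0,v_j)]$ is continuous by bounded convergence. Since $q_j(V_j)>0$ almost surely, the law of $(V_0,\dots,V_K)$ has the density
\[
L=\prod_{j=1}^K\frac{\eta_j(v_0,v_j)}{q_j(v_j)}\quad\text{where all }q_j(v_j)>0,
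\qquad L=0\quad\text{elsewhere},
\]
with respect to the product of its marginals. This function is non-negative, continuous on an open set and zero outside it, so it is lsc.

For conditionally independent observations \cite[Assumption 3.1]{GYBL}, take $V_0=\omega$ and $V_j=y_j$. For degraded observations \cite[Assumption 3.3]{GYBL}, $\omega$ and $y_2$ are conditionally independent given $y_1$, with bounded continuous conditional densities, so take $(V_0,V_1,V_2)=(y_1,\omega,y_2)$.

\end{document}
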